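# Algorithm AFFINE Has Superpolynomial Runs on Random Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bárász and Vempala proposed an affine-invariant algorithm for linear programming that moves along chords. They asked for its complexity on the polytope $Ax\le 1$ with random unit rows. We show that for $m$ rows in dimension $n$, with $3n\le m=O(n)$, it is superpolynomial with high probability. As in their definition, complexity refers to the worst objective and starting vertex. The bound is $\exp(\Omega(n^{1/3}))$ for their centroid variant and $\exp(\Omega(n^{1/4}))$ for their random variant, however the remaining choices are made. The proof has two ingredients. One is an explicit linear program on which the algorithm is exponential for *every* rule for choosing chords. The other is a universality theorem: such a random polytope has a face close to every well-rounded polytope with few enough facets.

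**Keywords:** Linear Programming, Affine-invariant Algorithms, Random Polytopes, Lower Bounds

## 1 Introduction

The theory of the simplex method has two sides. Carefully built polytopes, starting with the Klee-Minty cube [KM72], force the classical pivot rules to take exponentially many steps. Random polytopes appear to be easy. Borgwardt [Bor87, Bor99] proved that their projection to a fixed plane has polynomially many vertices in expectation, and Spielman and Teng [ST04] extended this to perturbed inputs. It is tempting to conclude that hard instances are too delicate to occur in a random polytope.

Bárász and Vempala [BV10] designed an algorithm to get around the hard instances. Algorithm AFFINE follows nonnegative combinations of improving rays, and a subroutine chooses the combination. They gave two subroutines, CENTROID and RANDOM, and showed that both are efficient on the deformed products [AZ99] that defeat the classical pivot rules. They then asked how the algorithm behaves on
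$$P=\{x\in\mathbb R^n: a_i\cdot x\le 1,\ i=1,\dots,m\},\tag{1}$$
where the $a_i$ are independent uniform unit vectors.

Is a random polytope free of hard instances? Could a better subroutine avoid them altogether? We answer both questions in the negative. The statements about $P$ below assume $3n\le m=O(n)$ and hold with probability $1-o(1)$.

Our main theorem gives an objective and a starting vertex of $P$ from which the algorithm visits $\exp(\Omega(n^{1/3}))$ vertices with CENTROID. For RANDOM we obtain $\exp(\Omega(n^{1/4}))$. The algorithm leaves open which inequality to drop after each move, and these bounds hold for every way of deciding this. With a natural ratio rule for dropping, the bound $\exp(\Omega(n^{1/3}))$ holds for every subroutine. The objective and the starting vertex depend on $P$, as they may in the complexity measure of [BV10].

The first ingredient is a simple polytope of dimension $11k$ on which the algorithm, from a given vertex, takes at least $3(2^k-1)$ phases whatever its subroutine and drop rule. Even a subroutine that knows the optimum cannot help. At each vertex visited, the improving edges span a face that is exactly a parallelepiped, and every legal sequence of moves ends at its opposite corner.

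The second ingredient concerns random polytopes alone. Take any $d$-dimensional polytope with $q$ facets that lies between concentric balls of radii $1$ and $2^\ell$, where $\ell\ge\log_2 n$. If $dq\ell$ is at most a small multiple of $n$, then $P$ has a face similar to it up to error $2^{-2\ell}$. This holds for all such polytopes at once. The face is extremely small, but an affine-invariant algorithm cannot notice that. We also deduce that some planar projection of $P$ has $\exp(\Omega(n^{1/3}))$ vertices, so Borgwardt's bound does not hold for all planes simultaneously.

The closest earlier lower bounds concern other algorithms that use all improving edges at once. Schurr and Szabó [SS05] proved exponential bounds on abstract cubes for jumping to the opposite or to the best vertex of the improving face. Friedmann [Fri11] proved exponential bounds for strategy iteration in games, and Fearnley [Fea10] and Zhong and Ye [ZY26] did so for policy iteration. From Friedmann and Fearnley we take the idea of delaying the bits of a counter with gadgets that are repeatedly reset. These constructions are designed instances, and they do not control the chords inside a face. For random polytopes, Bonnet et al. [BDG+21] bound the diameter when $m$ is exponential in $n$.

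Our probabilistic argument uses three known ideas: counting vertices through mean width [FLM77], hitting an exponentially small target with exponentially many candidates [Lue98], and adding random constraints one at a time, as for the perceptron [Tal11].

## 2 Algorithm AFFINE

We restate the algorithm of [BV10] for maximizing $c\cdot x$ over a simple polytope $P=\{x:a_j\cdot x\le b_j\}$. It runs in *phases*, each leading from a vertex to a vertex.

**One phase, from a nonoptimal vertex $z$.** Let $H$ be the set of tight inequalities. Let $T\subseteq H$ consist of those whose relaxation gives an edge along which the objective does not decrease, and let $S=H\setminus T$. While $T\ne\emptyset$:

1. For $t\in T$, the equations $a_h\cdot v=0$ $(h\in H\setminus\{t\})$ define a line. The *ray of $t$* is a half of this line on which $c\cdot v\ge0$. Let $v_t$ be the longest vector on the ray with $z+v_t\in P$.
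2. A *subroutine* chooses a nonzero $v$ in the cone spanned by the rays.
3. Move $z$ as far as possible in direction $v$. Let $s$ be an inequality that stops the move.
4. A *drop rule* chooses $t\in T$ whose ray is not orthogonal to $a_s$. Add $s$ to $S$, remove $t$ from $T$, and set $H=S\cup T$.

The condition in step 4 says that the normals in $H$ remain independent. The inequalities in $S$ stay tight. Hence a phase never leaves the *improving face*, the face spanned by the edges of the initial set $T$.

CENTROID returns $\sum_t v_t$. RANDOM returns $\sum_t\mu_tv_t$ with $\mu$ uniform on the simplex. If several facets are reached at once, some $v_t$ may then vanish, so we allow moves of length zero. The treatment of such ties will not matter, because we use the two formulas only in the first iteration of a phase.

No drop rule is prescribed in [BV10]. We call the following choice the *ratio rule*: drop the $t$ whose ray maximizes $|a_s\cdot v|/(c\cdot v)$. It is affine-invariant and resembles the ratio test of the dual simplex method.

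## 3 Preliminaries

Fix a subroutine and a drop rule. As in [BV10], $f(P,c,z)$ is the expected number of vertices visited from $z$, and $f(P)=\sup_{c,z}f(P,c,z)$.

Write $\sigma_j(x)=b_j-a_j\cdot x$ for the slack of inequality $j$. At a nondegenerate vertex $z$ with tight set $H$, let $e_h$ be the edge vector that raises $\sigma_h$ at rate 1 and fixes the other slacks in $H$. Its *reduced cost* is $g_h=c\cdot e_h$.

**Definition 1.** Suppose no $g_h$ is zero and $T_0=\{t:g_t>0\}$ is nonempty. We call $z$ a *box vertex* if each $t\in T_0$ has an opposite inequality $\bar t$ and a length $L_t>0$ such that, at the points $z+\sum_{t\in T_0}\xi_te_t$,

- $\sigma_{\bar t}=L_t-\xi_t$, and
- every inequality outside $H$ and $\bar T_0=\{\bar t:t\in T_0\}$ is strict when $0\le\xi\le L$.

The *successor* of $z$ is the vertex $z+\sum_t L_te_t$.

**Lemma 1.** *A phase that starts at a box vertex ends at its successor, for every subroutine and drop rule.*

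*Proof.* We claim that $S=(H_0\setminus T_0)\cup\{\bar t:t\in T_0\setminus T\}$ throughout, where $H_0$ is the initial tight set. If this holds, the rays are spanned by the $e_t$ with $t\in T$. A move is therefore stopped by some $\bar t$ with $t\in T$. The normal of $\bar t$ is orthogonal to all other rays, so $t$ must be dropped and the claim persists. At the end, all of $\bar T_0$ is tight. □

We will need the following standard facts.

**(F1)** If $a$ is uniform on the sphere of radius $\sqrt n$ in $\mathbb R^n$, its projection to a subspace of dimension $D\le n-3$ has density
$$\frac{\Gamma(n/2)}{\Gamma((n-D)/2)\,(\pi n)^{D/2}}\Big(1-\frac{|x|^2}{n}\Big)_+^{(n-D-2)/2}.$$
By Stirling's formula this is $O(\sqrt{n/(n-D)})$ times the standard Gaussian density. If $D^2\le n$ and $|x|=O(1)$, it is $\Omega((2\pi)^{-D/2})$.

**(F2)** For a standard Gaussian $m\times n$ matrix $G$, Gordon's inequality [Gor85] gives
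$$\mathbb E\min_{|x|=1}|(Gx)_+|\ge(1-o(1))\sqrt{m/2}-\sqrt n.$$
The minimum is a 1-Lipschitz function of $G$.

**(F3)** Let $(Z_i)$ be a centered Gaussian vector. Then $\Pr(\text{all }|Z_i|\le1)\ge\prod_i\Pr(|Z_i|\le1)$ [Šid67]. For fixed variances, $\Pr(\text{all }Z_i>0)$ is nondecreasing in the correlations [Sle62].

**(F4)** If a convex body $K$ has the volume of a ball of radius $\rho$, the average of $\max_{x\in K}u\cdot x$ over unit vectors $u$ is at least $\rho$. This is Urysohn's inequality [Pis89].

**(F5)** For subspaces $V,V'$ of dimension $D$, let $\Delta(V,V')$ be the product of the sines of their principal angles. If $V$ is uniformly random in $\mathbb R^{j+D}$, $V'$ is fixed and $j\ge D$, then $\Delta^2$ has Wilks' distribution. That is, it is a product of independent variables $\mathrm{Beta}((j-i)/2,D/2)$, $0\le i<D$ [And03, §8.4].

## 4 Analysis

Our goal is the following theorem.

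**Theorem 1.** *Fix $C_0\ge3$, let $3n\le m\le C_0n$, and let $P$ be the random polytope (1). There is $\gamma=\gamma(C_0)>0$ such that, with probability $1-o(1)$ as $n\to\infty$:*

1. *$f(P)\ge\exp(\gamma n^{1/3})$ for every subroutine with the ratio rule;*
2. *$f(P)\ge\exp(\gamma n^{1/3})$ for CENTROID with every drop rule;*
3. *$f(P)\ge\exp(\gamma n^{1/4})$ for RANDOM with every drop rule.*

We build a hard instance, show that it tolerates perturbation, and then find it among the faces of $P$.

### 4.1 A counter made of boxes

**Theorem 2.** *For every $k\ge1$ there is a simple polytope in $\mathbb R^{11k}$ with at most $28k+1$ facets, an objective and a starting vertex, all of polynomial encoding length, on which AFFINE takes at least $3(2^k-1)$ phases for every subroutine and drop rule. The same bound holds for the algorithm that jumps to the best vertex of the improving face.*

We start from a Klee-Minty cube and make it count down from $2^k-1$, with three phases per decrement. A *brake* holds each bit in place during the first two phases. A *pin* holds it during the third, unless it is the bit that should move. A *timer* operates the pin. Each bit has two sets of these parts, so that one set can be rewound while the other works.

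**Forces.** Let $N=\sum_{i=1}^k p_i2^{i-1}$ with $p_i\in\{0,1\}$, and put $\theta_i=2p_i-1$. Let $\operatorname{low}(N)$ be the index of the lowest nonzero binary digit, with $\operatorname{low}(0)=\infty$ and $\operatorname{low}(2^k)=k+1$. Define the affine functions
$$\chi_1=p_1,\qquad \chi_0=1-p_1,\qquad \nu_i=1-p_i+\sum_{j<i}p_j,$$
$$\nu'_{1,1}=0,\qquad \nu'_{1,0}=1,\qquad \nu'_{i,1}=1,\qquad \nu'_{i,0}=\nu_i-p_1\quad(i\ge2).$$
They take integer values in $[0,k]$. We have $\nu_i=0$ exactly when $i=\operatorname{low}(N)$. For $N\ge1$ and $N\not\equiv\pi\pmod 2$, we have $\nu'_{i,\pi}=0$ exactly when $i=\operatorname{low}(N-1)$.

For each $i\le k$ and $\pi\in\{0,1\}$ there is a brake $B_{i\pi}$, a timer $D_{i\pi}$ and a pin $R_{i\pi}$. Brakes and timers are called *sliders*, and their *forces* are
$$F_{B_{i\pi}}=4\nu_i-2-24k\chi_\pi,\qquad F_{D_{i\pi}}=4\nu'_{i,\pi}-2-24k\chi_\pi.$$
If $\pi\equiv N$, the force lies in $[-24k-2,-20k-2]$. Otherwise it is $-2$ when the relevant $\nu$ or $\nu'$ vanishes, and lies in $[2,4k-2]$ when it does not. For each slider $X$ write $F_X=\beta_{X0}+\sum_j\beta_{Xj}\theta_j$. Then $|\beta_{Xj}|\le14k$ for $j\ge1$.

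**The linear program.** There are variables $y_1,\dots,y_k$, two variables $u_X,w_X$ for each slider, and one variable $u_R$ for each pin. Put $y_0=0$, $M_i=400k^34^i$, $\kappa=1/(10k)$, and $r_i=\sum_X\beta_{Xi}u_X$, summed over sliders. Bit $i$ has the inequalities
$$s_i^0:=y_i-y_{i-1}-r_i\ge0,\qquad s_i^1:=M_i-y_i-y_{i-1}-r_i\ge0.$$
A slider with *shift* $\delta$ has the inequalities
$$\alpha_1:=u\ge0,\quad \alpha_2:=w\ge0,\quad \alpha_3:=1+\delta-u+w\ge0,\quad \alpha_4:=2+\delta-u\ge0.$$
A pin with shift $\delta$ has $0\le u\le1+\delta$.

The timer $D_{i\pi}$ has shift $1-u_{R_{i\pi}}$. For the brakes and pins of bit $i$, each inequality involving $\delta$ is imposed twice, with $\delta=\kappa s_i^0$ and with $\delta=\kappa s_i^1$. A last inequality bounds the sum of all $s_i^0$, $u$ and $w$ by $3kM_k$. These quantities are nonnegative and determine the point, so the $28k+1$ inequalities define a polytope $Q_k\subset\mathbb R^{11k}$. We maximize
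$$y_k+\sum_{\text{sliders}}(\beta_{X0}u_X-w_X)-20k\sum_{\text{pins}}u_R.$$

**States.** A *state* consists of a side $\omega_i\in\{0,1\}$ for each bit and a position for each part. It declares the following inequalities tight.

- For bit $i$: $s_i:=s_i^{\omega_i}$.
- For a slider in position $j\in\{0,1,2\}$: $\alpha_{j+1}$ and $\alpha_{j+2}$.
- For a pin in position 0 or 1: its lower or upper bound, respectively.

Of a doubled inequality we take the copy with $\delta=\kappa s_i$. These slacks are affine coordinates: from them we recover first the pins, then the sliders, then $y$.

A part is *engaged* if its position is nonzero. The state has the number $N$ given by $\theta_i=(-1)^{\omega_i+\dots+\omega_k}$. Changing side at bit $\operatorname{low}(N)$ turns $N$ into $N-1$.

The force of a pin is defined as $-20k-F_D$ if its timer $D$ is engaged, and $-20k$ otherwise. It lies in $[2,4k+2]$ if $\pi\equiv N$ and the timer is engaged. In all other cases it is less than $-2$.

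**Lemma 2.** *In any state, a part has a tight inequality of positive reduced cost exactly when it can move one position in the direction of the sign of its force. This inequality is the one released by that move. All reduced costs of parts have absolute value at least 1. The reduced cost of $s_i$ is*
$$\theta_i+\kappa\sum F_X,\tag{2}$$
*summed over the engaged brakes and pins of bit $i$.*

*Proof.* We have $y_i=\omega_iM_i+(-1)^{\omega_i}(y_{i-1}+r_i+s_i)$, so $y_k=\text{const}+\sum_i\theta_i(r_i+s_i)$. Up to a constant, the objective is therefore
$$\sum_i\theta_is_i+\sum_{\text{sliders}}(F_Xu_X-w_X)-20k\sum_{\text{pins}}u_R.$$
For a slider with force $F$ we have:

| position | $u$ | $w$ | reduced costs |
|---|---|---|---|
| 0 | $\alpha_1$ | $\alpha_2$ | $\alpha_1: F,\quad \alpha_2: -1$ |
| 1 | $1+\delta+\alpha_2-\alpha_3$ | $\alpha_2$ | $\alpha_2: F-1,\quad \alpha_3: -F$ |
| 2 | $2+\delta-\alpha_4$ | $1+\alpha_3-\alpha_4$ | $\alpha_3: -1,\quad \alpha_4: 1-F$ |

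Since $|F|\ge2$, this proves the claim for sliders. An engaged slider also contributes $F\delta$ to the objective. Thus the total coefficient of $u_R$ is the force of the pin $R$, which proves the claim for pins. An engaged pin contributes its force times $\delta$. Collecting the terms in $s_i$ gives (2). □

For $1\le N<2^k$ and $\tau\in\{0,1,2\}$, let $[N,\tau]$ be the state with number $N$ and the following positions. In each excepted case the position is 0.

| | $\pi\equiv N$ (working) | $\pi\not\equiv N$ (rewinding) |
|---|---|---|
| $B_{i\pi}$ | $2-\tau$, unless $i=\operatorname{low}(N+1)$ | $\tau$, unless $i=\operatorname{low}(N)$ |
| $D_{i\pi}$ | $2-\tau$, unless $i=\operatorname{low}(N)$ | $\tau$, unless $i=\operatorname{low}(N-1)$ |
| $R_{i\pi}$ | $\min(\tau,1)$, unless $i=\operatorname{low}(N)$ | $0$ |

The table also defines a final state $[0,0]$, in which all rewinding parts are in position 0.

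**Lemma 3.** *For $N\ge1$, each state in the sequence $[N,0],[N,1],[N,2]$ is a box vertex. Its successor is the next state, with $[N-1,0]$ following $[N,2]$. Moreover $|g_h|\ge1/5$ and $L_t\ge1$, and every inequality outside $H\cup\bar T_0$ has slack at least 1 on the box.*

*Proof.* **Which parts move.** We apply Lemma 2. Working sliders have negative force, so they descend until they reach 0. Rewinding sliders have positive force exactly in the nonexcepted cases, so those ascend until they reach 2. A nonexcepted working pin has positive force at $\tau=0,1$ and force $-20k$ at $\tau=2$. It rises, waits and falls. All other pins have negative force and stay at 0.

**Which bits move.** Only the rewinding brake and the working pin can contribute positively to the sum in (2). Together they add at most $8k\kappa=4/5$. So the reduced cost is at most $-1/5$ if $\theta_i=-1$. The same holds if some engaged brake or pin of bit $i$ has force at most $-20k$.

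Suppose $\theta_i=1$. Then $i\ne\operatorname{low}(N+1)$, so at $\tau=0,1$ the working brake is such a part. At $\tau=2$ the working pin is such a part, unless $i=\operatorname{low}(N)$. In that case no brake or pin of bit $i$ is engaged, and its reduced cost is 1.

Thus the only moving bit is $\operatorname{low}(N)$, at $\tau=2$. Making all these moves produces the next state in the table.

**The lengths are independent.** Consider the flat on which the nonimproving inequalities of the state stay tight. For each move, the released slack and the newly tight slack have the following sum.

- For a slider between positions 1 and 2, it is $\alpha_2+\alpha_4=1$.
- For a slider between positions 0 and 1, it is $\alpha_1+\alpha_3=1+\delta$.
- For a pin, it is $1+\delta$.
- For bit $i$, it is $s_i^0+s_i^1=M_i-2y_{i-1}-2r_i$.

We check that each sum is constant on the flat. A moving brake or pin belongs to a resting bit, so it has $\delta=0$. A timer moves between 0 and 1 either when working at $\tau=1$ or when rewinding at $\tau=0$. Its pin rests in both cases, so its shift is constant.

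At $\tau=2$ no slider changes position. Every engaged brake then belongs to a resting bit, and every engaged timer has its pin resting at 0. Hence all $r_j$ are constant, and so is $y_{i-1}$ for the moving bit $i$.

**The other inequalities are slack.** On the resulting box, pins have $u\in[0,1]$, timers have $\delta\in[0,1]$, and sliders have $u\in[0,3]$ and $w\in[0,1]$. So $|r_i|\le\rho:=168k^2$.

We show by induction that $-i\rho\le y_i\le M_i+i\rho$. The bound for $i-1$ gives
$$10k\le M_i/2-2i\rho\le s_i^0+s_i^1\le 2M_k.$$
Both slacks of bit $i$ are therefore nonnegative on the box, which gives the bound for $i$.

For a resting bit, the unused copy of a doubled inequality has slack larger than the used copy by $\kappa(s_i^0+s_i^1)\ge1$. For the moving bit, all brakes and pins are at 0, so both copies have slack at least 1. The remaining slacks of sliders are at least 1, by the identities $\alpha_1+\alpha_3=1+\delta+\alpha_2$ and $\alpha_2+\alpha_4=1+\alpha_3$. The nontight slack of a resting pin is $1+\delta\ge1$. Finally, the sum in the last inequality is at most $2kM_k+18k$. □

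*Proof (of Theorem 2).* Start at $[2^k-1,0]$ and apply Lemmas 1 and 3. The successor of a box vertex is also the best vertex of its improving face. To make the polytope simple, apply the usual lexicographic perturbation to the right-hand side, which needs polynomially many bits. It changes no edge vector or reduced cost, so box vertices remain box vertices. □

### 4.2 Perturbed boxes

A *perturbation of size $\varepsilon$* changes each coefficient and right-hand side by at most $\varepsilon$ and keeps the objective. After such a change the drop rule has real choices, and Lemma 1 no longer applies.

**Theorem 3.** *There is an absolute constant $C$ such that the following hold, starting from the vertex with the tight set of $[2^k-1,0]$.*

1. *On every perturbation of $Q_k$ of size $2^{-Ck}$, every subroutine with the ratio rule takes at least $3(2^k-1)$ phases.*
2. *So does CENTROID with every drop rule.*
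3. *There is a perturbation $Q_k'$ of $Q_k$ of size $2^{-Ck}$ such that, on every perturbation of $Q_k'$ of size $2^{-C'k^2}$, RANDOM with any drop rule takes at least $3(2^k-1)$ phases with probability $1-o(1)$. Here $C'$ is another absolute constant.*

Write $O^*(x)$ for a quantity of absolute value at most $2^{O(k)}x$, where the implied constant does not depend on the size of the perturbation. The coefficients of $Q_k$, its points, and the edge vectors of its states are all $O^*(1)$.

Let $\sigma'_j$ be the slacks after a perturbation of size $\varepsilon\le2^{-Ck}$, with $C$ large. Fix one of the box vertices. By the margins in Lemma 3, its tight set $H_0$ still defines a vertex, with edge vectors $e_h'=e_h+O^*(\varepsilon)$ and the same improving set $T_0$. In the coordinates $\xi_t=\sigma'_t$, its improving face is given by
$$\xi_t\ge0,\qquad \sigma'_{\bar t}=L'_t-\xi_t+\sum_{r\in T_0}E_{tr}\xi_r\ge0\qquad(t\in T_0),\tag{3}$$
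where $L_t'=L_t+O^*(\varepsilon)$ and $E_{tr}=O^*(\varepsilon)$. Indeed, the region (3) is within $O^*(\varepsilon)$ of the box, so all other inequalities are strict on it.

The inequalities $t$ and $\bar t$ are never tight together. Hence each vertex of the face is within $O^*(\varepsilon)$ of the corresponding corner of the box. It suffices to show that a phase ends at the *top*, where all of $\bar T_0$ is tight.

*Proof (of parts 1 and 2).* For part 1 we maintain the invariant of Lemma 1. Under it, the line of $t\in T$ contains a vector with coordinate $t$ equal to 1, the other coordinates in $T$ zero, and those in $T_0\setminus T$ equal to $O^*(\varepsilon)$. This vector improves the objective, so it spans the ray.

No coordinate in $T$ decreases, and no $r\in T_0\setminus T$ can become tight while $\bar r$ is. So the move is stopped by some $\bar t$ with $t\in T$. The ratio of $t$ is at least $2^{-O(k)}$, and every other ratio is $O^*(\varepsilon)$. Thus $t$ is dropped.

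For part 2, the first move of CENTROID ends within $O^*(\varepsilon)$ of the top. Every other vertex of the face is worse than the top by at least $\min_t g_tL_t-O^*(\varepsilon)\ge1/10$. The objective never decreases, so the phase ends at the top. □

For part 3 we choose a perturbation under which wrong drops do no harm.

**Lemma 4.** *For every sufficiently large constant $C_1$ and $\eta=2^{-C_1k}$, there is a perturbation $Q_k'$ of size $\eta$ with the following property. After any further perturbation of size $\eta^{6k+2}$, and as long as a phase has added only members of $\bar T_0$ to $S$, every ray contains a vector with one $\xi$-coordinate equal to 1 and all others $O^*(\eta)$.*

*Proof.* Give the pins the ranks $1,\dots,2k$, the sliders the ranks $2k+1,\dots,6k$, and every bit the rank $6k+1$. Let $\varphi_j$ be the variable $u$ of the part of rank $j$, and let $\varphi_{6k+1}=y_k$. At a box vertex the improving edges $r\in T_0$ have distinct ranks $j(r)$. By the proof of Lemma 3, $e_r$ changes $\varphi_{j(r)}$ at rate $\pm1$ and fixes every $\varphi_j$ with $j<j(r)$.

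Define $Q'_k$ by adding $\sum_jG_{hj}\eta^j\varphi_j$ to each slack $\sigma_h$, where the $G_{hj}$ are independent and uniform in $[-1,1]$. Let $\zeta_h$ be the linear part of the total change in $\sigma_h$, including the further perturbation. Then
$$\zeta_h(e_r)=\eta^{j(r)}\big(\pm G_{h,j(r)}+O^*(\eta)\big),$$
with a sign depending only on $r$. Also $e_r'-e_r=-\sum_{h\in H_0}\zeta_h(e_r)e_h'=O^*(\eta^{j(r)})$.

Write $\sigma_{\bar t}=L_t+\sum_{h\in H_0}W_{th}\sigma_h$ in the unperturbed system. Then $E_{tr}=(\zeta_{\bar t}-\sum_hW_{th}\zeta_h)(e_r')$, and so
$$\tilde E_{tr}:=\eta^{-j(r)}E_{tr}=\pm\Big(G_{\bar t,j(r)}-\sum_{h\in H_0}W_{th}G_{h,j(r)}\Big)+O^*(\eta).$$

Given the rows of $G$ indexed by $H_0$, the bracketed entries are independent and uniform on intervals of length 2. If an $i\times i$ submatrix of them has a singular value below $\lambda$, then one of its rows is within $\sqrt i\,\lambda$ of the span of the others. This has probability at most $i^2\lambda$. There are $2^{O(k)}$ submatrices over all box vertices. We can therefore fix $G$, independently of $\eta$, so that all of them have inverses of norm $O^*(1)$. For large $C_1$ the same holds for all square submatrices of $\tilde E$.

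Now let $U=\{r:\bar r\in S\}$, and let $v$ span the ray of $t$. It is supported on $K=(T_0\setminus T)\cup\{t\}$, and $|K|=|U|+1$. Put $x_r=\eta^{j(r)}v_r$. By (3),
$$v_r=(\tilde Ex)_r\qquad(r\in U),\tag{4}$$
so $x_r=O^*(\eta|x|)$ for $r\in U$.

Let $X=K\setminus U$ and $Y=U\setminus K$, so that $|X|=|Y|+1$. Since $v$ vanishes on $Y$, equation (4) gives $\tilde E_{Y,X}\,x_X=O^*(\eta|x|)$. Let $r^*$ have the largest rank in $X$. Inverting $\tilde E_{Y,X\setminus\{r^*\}}$ gives $|x|=O^*(|x_{r^*}|+\eta|x|)$, and hence $|x|=O^*(\eta^{j(r^*)}|v_{r^*}|)$.

It follows that $v_r=O^*(\eta|v_{r^*}|)$ for all $r\ne r^*$. For $r\in X$ this is because $j(r)<j(r^*)$, and for $r\in U$ it follows from (4). Finally $v_{r^*}>0$, because $v$ does not decrease the objective. □

*Proof (of part 3).* Consider the weights $\mu_t$ in the first iteration of each phase. Each is below $8^{-k}$ with probability at most $11k\cdot8^{-k}$. So with probability $1-o(1)$ all of them are at least $8^{-k}$ in the first $3(2^k-1)$ phases. Since $z+\sum_t\mu_tv_t$ is feasible, the first move of a phase then makes every $\xi_t\ge8^{-k}/2$.

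While Lemma 4 applies, a later move has the form $\sum_t\lambda_t\hat v_t$, where $\lambda\ge0$ and the $\hat v_t$ are the vectors of the lemma. Its coordinates sum to at least $\frac12\sum_t\lambda_t$, and it stays in the face, so $\sum_t\lambda_t=O^*(1)$. Each coordinate therefore falls by at most $O^*(\eta)$ per move.

A phase has at most $11k$ moves. For large $C_1$ no coordinate returns to zero, so only members of $\bar T_0$ are ever added to $S$. The phase ends at the top. □

### 4.3 Faces of random polytopes

**Theorem 4.** *For every $C_0\ge3$ there is $\gamma_0>0$ such that the following holds. Let $3n\le m\le C_0n$. Let $d<q$ and $\ell\ge\log_2n$ be positive integers, depending on $n$, with $dq\ell\le\gamma_0n$. With probability $1-o(1)$, the polytope $P$ in (1) has this property: for every*
$$Q=\{\xi\in\mathbb R^d:b_j\cdot\xi\le1,\ j=1,\dots,q\}$$
*lying between the balls of radii $1$ and $2^\ell$ about the origin, some face of $P$ is similar to a polytope $\{\xi:b_j'\cdot\xi\le1,\ j=1,\dots,q\}$ with all $|b_j'-b_j|\le2^{-2\ell}$.*

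We rescale the rows to have length $\sqrt n$, which only dilates $P$. The letters $\gamma$ and $C$ denote positive constants that depend only on $C_0$ and may change from line to line. Note that $d^2=o(n)$.

We expose $m_0\ge2.5n$ rows first, and let $A$ be their matrix. These rows supply exponentially many places for the face. The remaining rows then cut the desired shape at one of those places.

For a nonempty set $I$ of rows, put
$$\Phi_I=\{x:a_i\cdot x=1\text{ for }i\in I\},\qquad V_I=\{x:a_i\cdot x\text{ is the same for all }i\in I\}.$$
Almost surely, for $|I|\le n$, the space $V_I$ is the linear span of $\Phi_I$ and has dimension $n-|I|+1$.

**Definition 2.** A *site* is a pair $(I,p)$, where $I$ consists of $n-d$ of the first $m_0$ rows, $p\in\Phi_I$, and each of the other exposed rows has slack at least $n^{-2}$ at $p$.

**Lemma 5.** *There is $\gamma_1=\gamma_1(C_0)>0$ such that, with probability $1-o(1)$, there is a family of at least $e^{\gamma_1n}$ sites with the following properties. Each has $|p|\le C$ and $\operatorname{dist}(0,\Phi_I)\ge\gamma$. Any two have $\Delta(V_I,V_{I'})\ge\gamma$.*

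*Proof.* **Boundedness.** Generate the rows by normalizing Gaussian vectors, whose lengths are all $(1+o(1))\sqrt n$ with high probability. By the usual bound on the norm of a Gaussian matrix, (F2) and Gaussian concentration, with probability $1-o(1)$,
$$\|A\|\le C\sqrt n,\qquad |(Ax)_+|\ge0.1\sqrt n\,|x|\quad\text{for all }x.$$
The first bound gives $\operatorname{dist}(0,\Phi_I)\ge\sqrt{|I|}/\|A\|\ge\gamma$. The second shows that $Ax\le1$ implies $|x|\le C$.

**Many sites.** Fix a subspace $L$ of dimension $n'=n-d$, and let $K=\{x\in L:Ax\le1\}$. By (F3), a Gaussian vector in $L$ with covariance $1/n$ times the identity lies in $K$ with probability at least $2^{-m_0}$. Thus $\operatorname{vol}K\ge2^{-m_0}(2\pi/n)^{n'/2}$, which is the volume of a ball of radius at least $\gamma$. By (F4) and boundedness, a constant fraction of the unit vectors $u\in L$ have $\max_Ku\cdot x\ge\gamma$.

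Fix $u$. For $|I|=n'$, let $p_I$ be the point of $L\cap\Phi_I$. The set $I$ is an optimal basis for $u$ when $u$ lies in the cone of the projections of its rows to $L$, and all other rows satisfy $a_i\cdot p_I\le1$. Almost surely at most one $I$ is optimal.

Given the rows of $I$ and its optimality, the other rows are independent, each conditioned on an event of probability at least $1/2$. The density of $a_i\cdot p_I$ is even and nonincreasing on $[0,\infty)$, so it is at most 1 on $[1/2,1]$. Hence the probability that some other row has slack below $n^{-2}$ is at most $2m_0n^{-2}$.

Sum over $I$, average over $u$, and apply Markov's inequality. With probability $1-o(1)$, the optimum is a site for all but an $o(1)$ fraction of the $u$. A single point with $|p|\le C$ has $u\cdot p\ge\gamma$ only on a cap of measure $e^{-\Omega(n)}$. So there are at least $e^{3\gamma_1n}$ sites, for a suitable $\gamma_1$.

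**Thinning.** Choose a constant $\alpha>0$ so small that at most $e^{\gamma_1n/2}$ sets of rows have size at most $\lceil\alpha n\rceil$. By pigeonhole, at least $e^{2\gamma_1n}$ of the sites share $\lceil\alpha n\rceil$ rows. For each $I$, at most $e^{\gamma_1n}$ sets $I'$ of the same size have $|I\setminus I'|<\alpha n$. A greedy choice leaves at least $e^{\gamma_1n}$ sites, any two of which satisfy
$$|I\cap I'|\ge\alpha n,\qquad |I\setminus I'|\ge\alpha n.\tag{5}$$

**Angles.** We bound $\Delta$ for all pairs of sets of size $n-d$ satisfying (5), whether or not they are sites. Fix such a pair, and put $J=I\cap I'$ and $j=|I\setminus I'|$. Condition on the rows of $I'$, assuming that their matrix has norm at most $C\sqrt n$.

The space $V_J$ has dimension $j+d+1$. On it, the rows of $J$ agree with one linear functional $\lambda$, and $|\lambda|\le C\sqrt{n/|J|}\le C$. Inside $V_J$, the space $V_I$ is the common kernel of the $j$ functionals $a_i-\lambda$, $i\in I\setminus J$.

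Let $\Pr_0$ be the law under which these functionals are independent standard Gaussians. By (F1), replacing the restrictions of the $a_i$ by Gaussians costs a factor $C^j$. By Cauchy-Schwarz, removing the mean $-\lambda$ costs a square root and a factor $e^{j|\lambda|^2/2}$. Thus
$$\Pr(\Delta\le x)\le e^{Cn}\,{\Pr}_0(\Delta\le x)^{1/2}.$$

Under $\Pr_0$ the space $V_I$ is uniform in $V_J$, so (F5) applies with $D=d+1$. Each factor $\mathrm{Beta}(a,b)$ there has moment of order $-j/4$ equal to
$$\frac{\Gamma(a-j/4)\,\Gamma(a+b)}{\Gamma(a)\,\Gamma(a+b-j/4)}\le C^{b},$$
because $a=(1/2-o(1))j$. Therefore $\Pr_0(\Delta\le x)\le x^{j/2}e^{Cd^2}$. For a small enough constant $x$, a union bound over the at most $4^{m_0}$ pairs completes the proof. □

Fix such a family. For each site, choose a matrix $U$ whose $d$ columns are an orthonormal basis of the directions of $\Phi_I$. Put $\varepsilon=2^{-4\ell}$ and $r=2^{-5\ell}$. A new row $a$ *hits* $b\in\mathbb R^d$ at the site if
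$$|U^{\mathsf T}a-b|_\infty\le\varepsilon,\qquad |1-a\cdot p-r|\le\varepsilon r.$$
In the coordinates $x=p+rU\xi$, its inequality is then very close to $b\cdot\xi\le1$. The row *spares* the site if $a\cdot p\le0$. Let
$$\mu=(2\varepsilon)^{d+1}r\,(2\pi)^{-(d+1)/2}=e^{-O(d\ell)}.$$

**Lemma 6.** *Let $\mathcal S$ be any nonempty subfamily, let $|b|\le2$, and let $a$ be a fresh random row.*

1. *If $|\mathcal S|\ge1/\mu$, then with probability at least $\gamma$ the row hits $b$ at $\gamma\mu|\mathcal S|$ or more sites of $\mathcal S$.*
2. *For $0\le y\le\ln|\mathcal S|$, the probability that it spares fewer than $e^{-y}|\mathcal S|$ sites of $\mathcal S$ is at most $Ce^{-\gamma y}$.*

*Proof.* A hit means that the projection of $a$ to $V_I$ lies in a parallelepiped of volume $(2\varepsilon)^{d+1}r/\operatorname{dist}(0,\Phi_I)$. By Lemma 5 this parallelepiped lies within distance $C$ of the origin. By (F1), a hit has probability between $\gamma\mu$ and $C\mu$.

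For two sites, the pair of projections is the image of the projection to $V_I+V_{I'}$ under a linear map of determinant $\Delta(V_I,V_{I'})\ge\gamma$. Its density is at most $C(2\pi)^{-(d+1)}$, so a double hit has probability at most $C\mu^2$. The number $X$ of hits therefore satisfies $\mathbb EX^2\le C(\mathbb EX)^2$. The Paley-Zygmund inequality gives part 1.

For part 2 only signs matter, so we may take $a$ Gaussian. The sine of the angle between two site points is at least $\Delta(V_I,V_{I'})$. So the variables $a\cdot p$ have correlations at most some constant $\varrho\in[1/2,1)$.

By (F3), the probability that none of $N$ given sites is spared is at most $\mathbb E\,\Psi(\beta Z)^N$. Here $Z$ is standard normal, $\Psi$ is its distribution function, and $\beta=\sqrt{\varrho/(1-\varrho)}$. Splitting at $\beta Z=\sqrt{\ln N}$ bounds this by
$$N^{-1/(2\beta^2)}+\Psi(\sqrt{\ln N})^N\le CN^{-\gamma}.$$

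We may assume $y\ge3$. Take $N=\lfloor e^y/4\rfloor$ and form $\lfloor|\mathcal S|/N\rfloor\ge2e^{-y}|\mathcal S|$ disjoint groups of $N$ sites. If fewer than $e^{-y}|\mathcal S|$ sites are spared, at least half the groups contain no spared site. Markov's inequality gives part 2. □

*Proof (of Theorem 4).* Let $M=\lceil C_2dq\ell\rceil$ and $m_0=m-M$. We first choose $C_2$ large and then $\gamma_0$ small, so that in particular $M\le n/2$. The constants of Lemmas 5 and 6 do not depend on these choices.

Fix targets $\hat b_1,\dots,\hat b_q\in\varepsilon\mathbb Z^d$ of length at most 2. Start with the family $\mathcal S$ of Lemma 5, and expose the last $M$ rows one at a time.

- If a target is still unmet, and the row hits the first such target at $\gamma\mu|\mathcal S|$ or more sites, keep those sites and declare the target met.
- Otherwise keep the sites that the row spares.

Abort if $|\mathcal S|$ falls below $e^{\gamma_1n/2}$. For small $\gamma_0$ this threshold exceeds $1/\mu$.

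Steps of the first kind reduce $\ln|\mathcal S|$ by at most $Cdq\ell$ in total. Let $Y_i$ be the reduction that the second option would cause at step $i$, truncated at $\gamma_1n/2$, and let $Y_i=0$ after an abort. By Lemma 6, $\mathbb E(e^{\gamma Y_i}\mid\text{past})\le C$. So $\sum_iY_i\le CM$ except with probability $e^{-M}$. For small $\gamma_0$ we have $CM+Cdq\ell<\gamma_1n/2$. On this event no truncation occurs and the process does not abort.

Until all targets are met or the process aborts, each step meets a target with conditional probability at least $\gamma$. By a Chernoff bound, the probability of finishing with a target unmet is at most $e^{-\gamma M}$.

There are $e^{O(dq\ell)}$ lists of targets. For large $C_2$, with probability $1-o(1)$ the process succeeds for all of them.

Given $Q$, we have $|b_j|\le1$. Round each $b_j$ to the grid, and take a site $(I,p)$ that survives the corresponding process. In the coordinates $x=p+rU\xi$, the $q$ hitting rows read $b_j'\cdot\xi\le1$, with
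$$|b_j'-b_j|=O(\varepsilon\sqrt d)\le2^{-2\ell}.$$
Every unit vector $\xi$ has $\max_jb_j\cdot\xi\ge2^{-\ell}$. So these inequalities define a polytope $Q'$ inside the ball of radius $2^{\ell+1}$.

On the image of this ball, each slack differs from its value at $p$ by at most $\sqrt n\,r2^{\ell+1}<n^{-2}$. Every row outside $I$, other than the $q$ hitting rows, is therefore strict there. Hence the face $P\cap\Phi_I$ equals $p+rUQ'$. □

### 4.4 Long runs and large shadows

*Proof (of Theorem 1).* The polytope $Q_k$ has diameter $2^{O(k)}$. It contains a ball of radius $2^{-O(k)}$, found by moving slightly from a box vertex in the direction $\sum_he_h$. After a translation, a dilation and a rescaling of the inequalities by factors $2^{\pm O(k)}$, it has the form required by Theorem 4, with $d=11k$ and $q=28k+1$. The same is true of its small perturbation $Q_k'$.

For parts 1 and 2, take $\ell$ a large multiple of $k$, and $k$ a small multiple of $n^{1/3}$. For part 3, use $Q_k'$, take $\ell$ a large multiple of $k^2$, and take $k$ a small multiple of $n^{1/4}$. In both cases $dq\ell\le\gamma_0n$. So with probability $1-o(1)$, some face $F=P\cap\Phi_I$ is an affine image of an instance covered by Theorem 3. Also $P$ is bounded, by the proof of Lemma 5, and it is almost surely simple.

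Let $\tilde c$ be a linear objective that agrees on $F$, up to a constant, with the objective of that instance. Put $c=\tilde c+Z\sum_{i\in I}a_i$. The added term is constant on $F$. For large $Z$, every edge leaving $F$ strictly decreases $c$.

Thus $I\subseteq S$ in every phase that starts in $F$, and the run on $P$ is a run on $F$. Theorem 3 gives $f(P)\ge(1-o(1))\,3(2^k-1)$. □

Theorem 4 also applies to questions that do not involve AFFINE. For a fixed plane, the projection of $P$ has $O(n^2m^{1/(n-1)})$ vertices in expectation [Bor99]. The worst plane behaves very differently.

**Corollary 1.** *If $3n\le m\le C_0n$, then with probability $1-o(1)$ some two-dimensional projection of $P$ has $\exp(\Omega(n^{1/3}))$ vertices.*

*Proof.* We use the classical expansion of the parabola $\phi(x)=x(1-x)$ in tent maps. Let $Q$ be given by $0\le x_0\le1$ and
$$0\le x_i\le\min(2x_{i-1},\,2-2x_{i-1})\qquad(1\le i\le k).$$
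It contains a ball of radius $1/5$. On $Q$ we have $\phi(x_{i-1})\ge(x_i+\phi(x_i))/4$, with equality when $x_i$ is at its upper bound. So the image of $Q$ under $(x_0,\sum_{i\ge1}4^{-i}x_i)$ is within $4^{-k}$ of the region $0\le y\le\phi(x)$.

Apply Theorem 4 with $\ell=O(k)$ and $k=\Theta(n^{1/3})$. We get a face $P\cap\Phi_I$ with an affine image within $O(4^{-k})$ of this region. Over $[1/4,3/4]$, each upper edge of the image has length $O(2^{-k})$, so the upper boundary has $\Omega(2^k)$ vertices.

Extend the affine map to $\mathbb R^n$ and add $Z\sum_{i\in I}(a_i\cdot x-1)$ to its second coordinate. For large $Z$, all these points are vertices of the image of $P$. That image is affinely equivalent to an orthogonal projection. □

## 5 Discussion

The efficiency of AFFINE on deformed products comes from their triangular structure. Our counter departs from that structure only through the terms $\kappa s_i^0$ and $\kappa s_i^1$, apart from one inequality that is slack throughout the run. This feedback is enough to defeat every subroutine. The obstacle is the rule that a phase must continue until $T$ is empty, so a polynomial algorithm of this kind would have to change the phase itself.

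Theorem 4 shows that randomness of the constraints does not remove such instances. A random polytope has exponentially many faces, and that is enough to reproduce a polytope described by a small multiple of $n$ bits. The same transfer applies to any affine-invariant algorithm that stays in the improving face and has a lower bound that is stable under perturbation.

Several questions remain. We prove no upper bound on $f(P)$, and we do not know whether $1/3$ is the right exponent. Our argument covers only $m=O(n)$. On random polytopes it does not cover an arbitrary subroutine combined with an arbitrary drop rule.

Most importantly, our objective and starting vertex are chosen after the polytope, so the results do not bound the running time for an independent objective. For a fixed generic objective, a vertex is determined by its set $T$, since it is the optimum of the face on which $T$ is tight. There are then only $m^{O(d)}$ vertices with at most $d$ improving edges, far fewer than our argument needs. That case will require a different idea.

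## References

[And03] T. W. Anderson, *An Introduction to Multivariate Statistical Analysis*, 3rd ed., Wiley, 2003.

[AZ99] N. Amenta and G. M. Ziegler, *Deformed products and maximal shadows of polytopes*, Contemporary Mathematics **223** (1999), 57–90.

[BDG+21] G. Bonnet, D. Dadush, U. Grupel, S. Huiberts, and G. Livshyts, *Asymptotic bounds on the combinatorial diameter of random polytopes*, arXiv:2112.13027.

[Bor87] K. H. Borgwardt, *The Simplex Method: A Probabilistic Analysis*, Springer, 1987.

[Bor99] K. H. Borgwardt, *A sharp upper bound for the expected number of shadow vertices in LP-polyhedra under orthogonal projection on two-dimensional planes*, Math. Oper. Res. **24** (1999), 544–603.

[BV10] M. Bárász and S. Vempala, *A new approach to strongly polynomial linear programming*, Innovations in Computer Science, 2010.

[Fea10] J. Fearnley, *Exponential lower bounds for policy iteration*, ICALP, 2010.

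[FLM77] T. Figiel, J. Lindenstrauss, and V. Milman, *The dimension of almost spherical sections of convex bodies*, Acta Math. **139** (1977), 53–94.

[Fri11] O. Friedmann, *An exponential lower bound for the latest deterministic strategy iteration algorithms*, Log. Methods Comput. Sci. **7** (2011), no. 3.

[Gor85] Y. Gordon, *Some inequalities for Gaussian processes and applications*, Israel J. Math. **50** (1985), 265–289.

[KM72] V. Klee and G. J. Minty, *How good is the simplex algorithm?*, Inequalities III, Academic Press, 1972, 159–175.

[Lue98] G. S. Lueker, *Exponentially small bounds on the expected optimum of the partition and subset sum problems*, Random Struct. Algorithms **12** (1998), 51–62.

[Pis89] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[Šid67] Z. Šidák, *Rectangular confidence regions for the means of multivariate normal distributions*, J. Amer. Statist. Assoc. **62** (1967), 626–633.

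[Sle62] D. Slepian, *The one-sided barrier problem for Gaussian noise*, Bell System Tech. J. **41** (1962), 463–501.

[SS05] I. Schurr and T. Szabó, *Jumping doesn't help in abstract cubes*, IPCO, 2005, 225–235.

[ST04] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM **51** (2004), 385–463.

[Tal11] M. Talagrand, *Mean Field Models for Spin Glasses*, Vols. I and II, Springer, 2011.

[ZY26] H. Zhong and Y. Ye, *Policy iteration is not polynomial for deterministic Markov decision processes: The price of algorithmic anarchy*, arXiv:2609.40147.
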